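# BEYOND BELLMAN–FORD: A HORIZON TRICHOTOMY FOR MIN-AGGREGATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long two min-aggregation networks must run before their worst disagreement appears on some graph. Both have shared, nonnegative, normalized weights. One is the reference and the other is the student. Let $\rho_K$ be the largest relative error over all graphs after $K$ updates. For a Bellman–Ford reference, $\rho_K$ approaches its all-length limit geometrically. We show that Bellman–Ford, up to rescaling, is the only reference with primitive connections and a nonzero edge coefficient that has this property with computable constants. If the reference's edge coefficients are positive and not all equal, the gap is $O(1/\log K)$ for every student and $\Omega(1/\log K)$ for some. Seeing the error to within $\epsilon$ then takes $\exp(\Theta(1/\epsilon))$ updates in the worst case. If one coefficient is zero, it is undecidable whether the all-length error is at most 1% or above 99%. All three regimes occur with two reference channels. The proofs rest on an exact martingale formula for the worst-case ratio between two networks.

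## 1 Introduction

How long must two graph networks run before their largest disagreement becomes visible? Anonymous (2026) settles this for normalized min-aggregation networks when one of the two is Bellman–Ford (BF). Pruning, quantization and distillation call for a different comparison, in which the reference is itself a network with several channels. We ask whether BF is representative of these references.

The smallest case has a scalar state and two messages:
$$h_v\;\leftarrow\;\tfrac12\min_{u\in N(v)}(h_u+a\,w_{uv})+\tfrac12\min_{u\in N(v)}(h_u+w_{uv}),\qquad 0\le a\le1.\tag{1}$$
This recurrence computes the cheapest expected route when a fair coin sets the price per unit length before each step. At $a=1$ it is BF. At every other $a$, its behavior as a reference is qualitatively different.

| Reference edge coefficients | In (1) | Updates needed to see all-length error within $\epsilon$ |
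|---|---|---|
| Equal and positive | $a=1$ | $O(\log(1/\epsilon))$ |
| Positive, not all equal | $0<a<1$ | $\exp(O(1/\epsilon))$, sharp for some student |
| Some zero, some positive | $a=0$ | No bound computable from the weights |

We prove this classification for every reference with primitive connections. It follows from three contributions:

1. **Exact error between two networks.** The worst-case ratio over all graphs is the least load of a vector-valued martingale flow. Trees supply the witnesses (Section 3).
2. **A sharp logarithmic rate.** For positive reference coefficients and arbitrary connections, length $K$ reveals the all-length error up to $O(1/\log K)$. Every such primitive reference other than rescaled BF has a student attaining this rate (Sections 4–5).
3. **The limit of certification.** A zero reference coefficient makes the all-length error impossible to approximate. With positive, unequal coefficients it can be approximated, but comparing it exactly with a threshold is undecidable (Section 6).

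## 2 Related Work

**Guarantees for a known algorithm.** Nerem et al. (2026) and Wittig et al. (2026) derive BF extrapolation from small regularized training problems. Numeroso (2026) extracts exact dynamic programs from accurate nonnegative networks. The closest work is Anonymous (2026), from which we take the model, the risk and the Markov chain on message channels. That paper computes exact risk against BF and encloses its all-length value using geometric tails. For its structured connections, amplification $1+\epsilon$ needs teaching length $O(\log(1/\epsilon))$. We extend the computability of all-length risk to every positive reference and determine where the fast rate ends.

**Comparing random environments.** Theorem 1 uses the separation argument behind the comparison of experiments (Blackwell, 1953), which has sequential versions (Greenshtein, 1996; Renou & Venel, 2024). With a BF student, it is a form of the martingale dual of optimal stopping (Rogers, 2002). Bicausal transport between Markov chains minimizes an expected cost by dynamic programming on pairs of states (Moulos, 2020; Calo et al., 2024). Our constraint applies to every history, however rare, without discounting. The upper bound borrows two ideas: the bounded quadratic variation of martingales, as in Aumann & Maschler (1995), and averaging staggered finite plans, as in Lin et al. (2012).

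**Undecidability.** We use the gap theorem for probabilistic automata (Condon & Lipton, 1989; Madani et al., 2003; Rote, 2024). Automata reductions already give inapproximability for comparisons of labeled Markov processes (Pedersen, 2019; Chistikov et al., 2020). There the labels are observed. An input graph cannot observe a network's channel, so our reduction must force the student to reveal it.

## 3 Exact error between two networks

Graphs are finite and undirected. They have nonnegative node values $h_v$, nonnegative edge weights $w_{uv}$, and a zero-weight self-loop at each node. A normalized shared network computes
$$h_v^0=h_v\mathbf 1,\qquad h_v^t=B\min_{u\in N(v)}(Ah_u^{t-1}+c\,w_{uv}),\qquad F_K(G,v)=r h_v^K .$$
Here $A,B$ are row-stochastic, $r$ is a probability row, $c\ge0$, and minima are coordinatewise. Setting $S=AB$ and $\mu=rB$ gives the equivalent message recursion
$$m_v^0=h_v\mathbf 1,\qquad m_v^t=\min_{u\in N(v)}(Sm_u^{t-1}+c\,w_{uv}),\qquad F_K=\mu m_v^K.\tag{2}$$
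Every triple $(\mu,S,c)$ arises this way, by taking $B=I$.

Equation (2) is a Bellman equation. Let $(X_t)$ be the Markov chain with initial law $\mu$ and transition matrix $S$. A walker starts at $v_0=v$. At time $t$ it sees $X_t$, moves to a neighbor $v_{t+1}$, and pays $c(X_t)w_{v_tv_{t+1}}$. After $K$ moves it pays $h_{v_K}$. Then $F_K$ is its least expected cost over all history-dependent policies.

Fix a student $\theta=(\mu,S,c)$ and a reference $\phi=(\nu,T,b)$ of arbitrary widths. Let $U_K(\theta,\phi)$ be the least $\lambda$ such that $F_K^\theta\le\lambda F_K^\phi$ on every graph and node, or $\infty$ if none exists. A one-node graph shows that $U_K\ge1$. The risk $\rho_K$ is the least $\epsilon$ such that $|F_K^\theta-F_K^\phi|\le\epsilon F_K^\phi$ everywhere. Thus
$$\rho_K=\max\{U_K(\theta,\phi)-1,\;1-1/U_K(\phi,\theta)\}.\tag{3}$$
Write $U_\infty=\sup_KU_K$ and $\rho_\infty=\sup_K\rho_K$. Without arguments, $U_K$ means $U_K(\theta,\phi)$.

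**Flows.** Let $(Y_t)$ be the reference's chain, with filtration $\mathcal F_t$, and put $b_t=b(Y_t)$. A *flow of length $K\le\infty$* is an adapted sequence $(z_t)_{0\le t<K}$ of nonnegative rows, indexed by student channels, such that
$$\mathbb Ez_0=\mu,\qquad \mathbb E[z_{t+1}\mid\mathcal F_t]=z_tS.\tag{4}$$
Its *load* at a given time and history is the least $\lambda$ with
$$z_t\mathbf 1\le\lambda,\qquad z_tc\le\lambda b_t.\tag{5}$$
The load of the flow is the supremum over times and positive-probability histories. The *mass* $Z_t=z_t\mathbf 1$ is a martingale with mean one.

A flow describes how the student imitates a reference history while watching its own chain. The mass measures how much it overuses that history, and $z_tc$ measures what it pays there.

**Theorem 1 (Exact ratio).** *For $1\le K\le\infty$ and finite $\lambda$, we have $U_K\le\lambda$ if and only if some flow of length $K$ has load at most $\lambda$.*

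Consequently $U_K$ and $\rho_K$ are nondecreasing in $K$. At finite $K$, the ratio is the value of a linear program indexed by reference histories. Appendix A turns a separating hyperplane for this program into a weighted tree.

**The two BF endpoints.** A BF reference has only one history. Its only flow is $z_t=\mu S^t$, so $U_K=\max\{1,\max_{t<K}\mu S^tc\}$. For a BF student, a flow is a scalar martingale below $\lambda\min(1,b_t)$. These two cases correspond to the propagation and stopping terms of Anonymous (2026).

## 4 From finite length to all lengths

To bound $U_\infty$, we must extend a finite flow forever without much increasing its load.

**Theorem 2 (Logarithmic convergence).** *Suppose $b>0$ or $c>0$ coordinatewise. There is a constant $C$, depending on the two networks, such that for all $K\ge2$,*
$$0\le 1/U_K-1/U_\infty\le C/\log K.\tag{6}$$
*If $b>0$, then for every student,*
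$$\rho_K\le\rho_\infty\le\rho_K+C/\log K.\tag{7}$$
*For rational weights, $C$ is computable. The connections may be reducible or periodic.*

All-length risk against a positive reference can therefore be computed to any prescribed accuracy: choose $K$ from (7) and solve two linear programs.

**Proof idea.** The part of a flow that $S$ does not contract is a bounded martingale, up to a periodic rotation. It is nearly constant on some interval of length $n\asymp\log K$. This remains true after conditioning on any window of length $n$, because such windows have probability $\Omega(K^{-1/4})$. We replay the flow's behavior on this interval, starting a new copy of weight $1/n$ at every step. Starting and ending copies violates (4) by $O(1/n)$. These violations lie in the contracted subspace, so they can be repaired without accumulating (Appendix B).

## 5 Rare runs make the rate sharp

The logarithm reflects the longest pattern that $K$ steps are likely to contain. We now construct a student whose error depends on exactly this length. Call the reference *primitive* if $T^\ell>0$ for some $\ell\ge1$.

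**Theorem 3 (Slow students).** *Let the reference be primitive, with $b>0$ not constant. There are a student with positive edge coefficients and a constant $C'>0$ such that*
$$\rho_\infty-\rho_K\ge C'/\log K\qquad(K\ge2).\tag{8}$$
*If $T^\ell>0$, the student needs only $3\ell$ channels. Its edge coefficients can be chosen arbitrarily close to $\max b$.*

Both networks can thus be arbitrarily close to BF. Since $\rho_K$ is already a supremum over graphs, no choice of teaching examples at lengths up to $K$ exposes the missing error.

**A three-channel example.** Take reference (1) with $a=1/2$, and the student
$$S=\frac1{12}\begin{pmatrix}0&11&1\\0&11&1\\6&5&1\end{pmatrix},\qquad \mu=\frac1{12}(2,9,1),\qquad c=(1,2,3)^\top.$$
The construction in Appendix C and Theorem 2 give $\rho_\infty=3$ and $3-\rho_K=\Theta(1/\log K)$.

**Proof idea.** Consider a flow of mass one while the reference repeatedly draws its cheap channel. Let $r_t$ be the flow's mass on the student's expensive channel. That channel is the only source of the student's cheap one, so the load is at least $4+2(r_t-r_{t-1})$. The student can keep the load below four only by spending the stock $r_t$. Over a run of length $n$, this saves $\Theta(1/n)$ per step. At length $K$, runs much longer than $\log K$ are rare enough to avoid by shifting mass. At infinite length, every run eventually occurs.

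## 6 Zero coefficients and the limit of certification

A probabilistic automaton $\mathcal A$ consists of a rational probability row $\iota$, rational stochastic matrices $Q_1,\dots,Q_k$, and a column $f$ of zeros and ones. Its value is $\operatorname{val}\mathcal A=\sup_w\iota Q_wf$, where $Q_w$ is the product along a finite word $w$.

We use the following gap theorem (Condon & Lipton, 1989; see Rote, 2024, Theorem 7 and Section 4.3.3). For each fixed $0<\epsilon<1/2$, no algorithm distinguishes $\operatorname{val}\mathcal A\le\epsilon$ from $\operatorname{val}\mathcal A>1-\epsilon$, even when promised that one holds.

**Theorem 4 (Risk encodes automata).** *Fix a rational primitive reference with nonconstant $b\ge0$, and a rational $0<\epsilon<1/2$. From any automaton $\mathcal A$, one can compute a rational student such that*
$$\rho_\infty\le\epsilon\iff\operatorname{val}\mathcal A\le\epsilon.$$
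*If $\min b=0$, this student satisfies $\rho_\infty=\operatorname{val}\mathcal A$.*

**Proof idea.** The student runs a copy of the reference chain and feeds its pattern of cheap and expensive steps to $\mathcal A$. Acceptance raises the student's price. A flow could conceal an accepted word by imitating a different pattern. Its mass converges, however, and at late times it must spend all its cheap steps on the reference's cheap steps. The imitation then becomes truthful (Appendix D).

**Corollary 5 (Trichotomy).** *Fix a primitive reference with $b\ne0$. Assume rational weights in the statements about computation.*

1. *If $b$ is constant, each student has $\rho_\infty-\rho_K=O(\gamma^K)$ for some $\gamma<1$.*
2. *If $b>0$ is not constant, the gap is $O(1/\log K)$ for every student and $\Omega(1/\log K)$ for some. The value $\rho_\infty$ can be approximated to any accuracy. For each fixed rational $0<\epsilon<1/2$, whether $\rho_\infty\le\epsilon$ is undecidable.*
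3. *If $\min b=0$, then for each such $\epsilon$ no algorithm distinguishes $\rho_\infty\le\epsilon$ from $\rho_\infty>1-\epsilon$. For every computable rule $H(\theta)$ selecting a length, some student has $\rho_{H(\theta)}\le\epsilon$ and $\rho_\infty>1-\epsilon$.*

## 7 Conclusion

BF is an exceptional reference for min-aggregation. Among primitive references, any variation in positive edge coefficients changes the worst-case length from logarithmic to exponential in $1/\epsilon$. A zero coefficient removes every computable bound.

The slow student is tuned to its reference, and we do not determine the rate for typical students. Theorem 3 concerns the error that finite execution exposes. It does not exclude constant-factor certificates or faster algorithms that inspect the weights. The lower bounds for nonprimitive references also remain unclassified.

## A Proof of Theorem 1

**A flow bounds every graph.** Let $K$ be finite and let $z$ have load at most $\lambda$. Let $v_0,\dots,v_K$ be the reference's optimal walk, so $v_{t+1}$ is $\mathcal F_t$-measurable. The student's messages satisfy
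$$m^{K-t}_{v_t}\le Sm^{K-t-1}_{v_{t+1}}+c\,w_{v_tv_{t+1}}.$$
Multiply by $z_t$, take expectations, and telescope using (4). This gives
$$F_K^\theta\le\mathbb E\Big[\sum_{t<K}(z_tc)\,w_{v_tv_{t+1}}+Z_{K-1}h_{v_K}\Big]\le\lambda F_K^\phi .$$

**Infeasibility gives a tree.** Flows of length $K$ form a compact convex set, which contains $z_t=\mu S^t$. Since $Z$ is a martingale, its bound in (5) need only be imposed at $t=K-1$. Suppose no flow has load at most $\lambda$. Strict separation gives nonnegative multipliers for the constraints (5). Dividing them by history probabilities yields $w_y,h_y\ge0$ such that every flow satisfies
$$\mathbb E\Big[\sum_{t<K}w_{Y_{0:t}}z_tc+h_{Y_{0:K-1}}Z_{K-1}\Big]>\lambda\,\mathbb E\Big[\sum_{t<K}w_{Y_{0:t}}b_t+h_{Y_{0:K-1}}\Big].\tag{9}$$

Form the tree of positive-probability histories with at most $K$ entries, rooted at the empty history. The edge from $y$ to its parent has weight $w_y$. Depth-$K$ nodes have values $h_y$, and all other nodes have one large value. Add the zero-weight self-loops.

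A $K$-step walk from the root reaches depth $K$ only by descending at every step. There are finitely many deterministic policies. Once the large value is high enough, an optimal student policy therefore descends almost surely. Under this policy, set
$$z_t(y)_i=\frac{\Pr(X_t=i,\ v_{t+1}=y)}{\Pr(Y_{0:t}=y)}.$$
Summing numerators over the children of a node verifies (4). For this flow, the left side of (9) equals $F_K^\theta$. The reference can descend along its own history, so the right side is at least $\lambda F_K^\phi$. Hence $U_K>\lambda$.

**Infinite length.** Truncating a flow does not increase its load. Conversely, flows of every finite length with load at most $\lambda$ have a diagonal subsequence converging at every history. The limit is an infinite flow with the same bound. □

**Trimming.** A *superflow* satisfies (4) with $\ge$ in both places. Every superflow $z$ dominates a flow $z'$. Scale each coordinate of $z_0$ to have mean $\mu_i$, and then set
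$$z'_{t+1,i}=z_{t+1,i}\,\frac{(z'_tS)_i}{\mathbb E[z_{t+1,i}\mid\mathcal F_t]},\qquad 0/0=0.$$
Thus superflows also certify upper bounds on $U_K$.

## B Proof of Theorem 2

Rows carry the $\ell_1$ norm. Implied constants depend only on the two networks and on the bound $\Lambda$ below. The constant $\gamma<1$ is large enough to serve for all geometric estimates.

### B.1 Finite-chain facts

Let $\omega$ be a common multiple of the periods of all recurrent classes of $S$ and $T$. The limit $P=\lim_kS^{\omega k}$ is stochastic, vanishes on transient columns, and satisfies
$$P^2=P,\qquad PS=SP,\qquad PS^\omega=P,\qquad S^t-S^tP=O(\gamma^t).$$
Let $\mathcal E$ be the space of rows $e$ supported on recurrent channels with $eP=0$. Then $\mathcal ES\subseteq\mathcal E$, and $\|eS^t\|=O(\gamma^t\|e\|)$ on $\mathcal E$. Fix a stationary row $\pi$ of $S$ that is positive on all recurrent channels.

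Let $0<\tau\le1/2$ be a lower bound on the positive entries of $T$. Suppose $Y$ starts at a fixed recurrent channel. Then $Y_t$ lies in a deterministic cyclic class $D_t$, with $D_{t+\omega}=D_t$. There are constants $\alpha_y>0$ such that
$$\Pr(Y_t=y\mid\mathcal F_s)=\alpha_y+O(\gamma^{t-s})\qquad(y\in D_t,\ s\le t).\tag{10}$$

### B.2 Continuing from a recurrent channel

**Lemma 6.** *Fix $\Lambda$. Let $N$ be sufficiently large and put $n=\lfloor\log N/(4\log(1/\tau))\rfloor$. Start $Y$ at a fixed channel of a recurrent class on which $b>0$. Let $z_0=x,z_1,\dots,z_N$ be nonnegative and adapted, satisfy $\mathbb E[z_{t+1}\mid\mathcal F_t]=z_tS$, and have load at most $\lambda\le\Lambda$.*

*Then there is an infinite nonnegative adapted sequence with $\tilde z_0=x$ and $\mathbb E[\tilde z_{t+1}\mid\mathcal F_t]\ge\tilde z_tS$. Its load is $O(1)$ at all times and at most $\lambda+O(1/n)$ at times $t\ge2n$.*

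*Proof.* **A quiet interval.** Put $\bar x_t=xS^tP$, which is nonnegative and $\omega$-periodic. The process $M_t=z_tPS^{(-t)\bmod\omega}$ is a martingale bounded by $\Lambda$. It has mean $xP$ and satisfies $z_tP=M_tS^t$.

Its increments are orthogonal, and $[N/2,N]$ contains $\Omega(N/n)$ disjoint intervals of length $2n+\omega$. One of them, starting at a time $t_0$, therefore satisfies
$$\mathbb E\|M_t-M_{t_0}\|=O(\sqrt{n/N})\qquad(t_0\le t\le t_0+2n+\omega).\tag{11}$$

**Windows.** Let $J=\{t_0+n,\dots,t_0+n+\omega-1\}$. Take $j\in J$ and a path $y=(y_0,\dots,y_k)$ of $T$ with $y_0\in D_j$ and $k\le n$. By (10), the event $E=\{Y_{j:j+k}=y\}$ has probability $\Omega(\tau^n)=\Omega(N^{-1/4})$. Define $g_j(y)=\mathbb E[z_{j+k}\mid E]$. This row is nonnegative and has load at most $\lambda$ at channel $y_k$. The tower property gives
$$\sum_{y'}T_{y_ky'}\,g_j(y,y')=g_j(y)S\qquad(k<n).\tag{12}$$

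By the Markov property and (10), $\mathbb E[M_{t_0}\mid E]=xP+O(\gamma^n)$. By (11), replacing $M_{t_0}$ with $M_{j+k}$ changes this expectation by $O(\sqrt n\,N^{-1/4})$. Multiplying by $S^{j+k}$ yields $g_j(y)P=\bar x_{j+k}+O(1/n)$. Since $\mathbb Ez_{j+k}=xS^{j+k}$, the transient mass of $g_j(y)$ is $O(N^{1/4}\gamma^{N/2})$.

Let $\Pi$ set the transient coordinates to zero, and put $e_j(y)=g_j(y)\Pi(I-P)$. Then
$$e_j(y)\in\mathcal E,\qquad \|e_j(y)\|\le2\Lambda,\qquad g_j(y)=\bar x_{j+k}+e_j(y)+O(1/n).\tag{13}$$
As $\bar x_{t+1}=\bar x_tS$, the rows $e_j$ satisfy (12) up to $O(1/n)$.

**Overlapping the windows.** For each start time $i\ge n$, choose $j\in J$ congruent to $i$ modulo $\omega$. For $i\le t<i+n$, set $g_t^i=g_j(Y_{i:t})$ and $e_t^i=e_j(Y_{i:t})$. These are defined because $D_i=D_j$. For integers $i<n$, set $g_t^i=\bar x_t$ and $e_t^i=0$. Let $\bar g_t$ and $\bar e_t$ be the averages over $t-n<i\le t$.

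By (13), $\bar g_t=\bar x_t+\bar e_t+O(1/n)$. Consider the defect
$$d_t=\mathbb E[\bar e_{t+1}\mid\mathcal F_t]-\bar e_tS\in\mathcal E.$$
At each step, one bounded window enters and one leaves, each with weight $1/n$. Every continuing window has defect $O(1/n)$. Hence $d_t=O(1/n)$.

**Repair.** Set $f_0=0$ and $f_{t+1}=f_tS+d_t$. Contraction on $\mathcal E$ gives $f_t=O(1/n)$ uniformly in $t$. The process
$$\hat z_t=xS^t+\bar e_t-f_t$$
satisfies $\mathbb E[\hat z_{t+1}\mid\mathcal F_t]=\hat z_tS$ exactly. For $t<n$, it equals $xS^t\ge0$. For $t\ge n$, it equals $\bar g_t+O(1/n)$, where $\bar g_t\ge0$. Its transient coordinates always equal those of $xS^t$.

Adding $(C_1/n)\pi$ at all times $t\ge1$, for a sufficiently large constant $C_1$, therefore makes it nonnegative. Call the result $\tilde z$. It is bounded and satisfies the required inequality. For $t\ge2n$, every row averaged in $\bar g_t$ has load at most $\lambda$ at $Y_t$. Since $b>0$ on the class, a change of $O(1/n)$ in the row changes its load by $O(1/n)$. □

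### B.3 Avoiding zero coefficients

Let $\Omega_+$ be the event that $b_t>0$ for all $t$, and put $W_t=\Pr(\Omega_+\mid\mathcal F_t)$. This martingale takes finitely many values. If $b>0$, then $W_t=1$.

Suppose instead that $c>0$. A length-$K$ flow of finite load $\lambda$ vanishes whenever $b_t=0$, and its mass then remains zero. Therefore
$$Z_t\le\lambda\Pr(b_0,\dots,b_{K-1}>0\mid\mathcal F_t)=O(\lambda\gamma^{K-t})\quad\text{on }\{W_t=0\}.\tag{14}$$
The last estimate holds because an almost surely finite hitting time of a finite chain has a geometric tail. If $\Pr(\Omega_+)=0$, taking $t=0$ gives $1/U_K=O(\gamma^K)$, which proves (6).

From now on, assume $\Pr(\Omega_+)>0$. The flow $\mu S^tW_t/\Pr(\Omega_+)$ has bounded load, so $U_\infty=O(1)$. Put $N=\lfloor K/4\rfloor$. We claim that some flow of length $2N$ vanishes on $\{W_t=0\}$ and has load at most $U_K+O(K\gamma^{K/2})$.

For $b>0$, truncate an optimal flow. For $c>0$, take an optimal flow $z$, and let $\delta=O(\gamma^{K/2})$ bound (14) for $t<2N$. Let $w_*>0$ be a lower bound on $\Pr(\Omega_+)$ and on the positive values of $W$. Define
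$$z'_t=z_t\mathbf 1\{W_t>0\}+\frac{\delta}{w_*}W_t\,\mathbf 1^\top(I+S+\dots+S^t).$$
Initially, and at each step from a history with $W_t>0$, the first term loses at most $\delta\mathbf 1^\top$ in (4). The second gains at least that much. Once $W_t=0$, both terms stay zero. Thus $z'$ is a superflow, and trimming proves the claim.

### B.4 Averaging the switching time

Let $z$ be the flow just obtained and $\lambda$ its load. Let $q'$ be the number of reference channels. Take $K$ large enough that Lemma 6 applies and $2n\ge q'$. For each $0\le s<N$, define an infinite superflow $z^{(s)}$ that equals $z$ through time $s$ and continues as follows.

- If $W_s=0$, continue by zero.
- If $W_s>0$ and $Y_s$ is recurrent, then $b>0$ on its class. Apply Lemma 6 to $z_s,\dots,z_{s+N}$, conditionally on the history.
- If $W_s>0$ and $Y_s$ is transient, let $E_s=\Omega_+\cap\{Y_{s+q'}\text{ is recurrent}\}$ and set
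$$z_t^{(s)}=z_sS^{t-s}\,\frac{\Pr(E_s\mid\mathcal F_t)}{\Pr(E_s\mid\mathcal F_s)}.$$

In the third case, a simple path through positive coefficients leads to a recurrent class on which $b>0$. The denominator is therefore at least $\tau^{q'}$. The row vanishes when $b_t=0$, so its load is $O(1)$.

Fix a time $t$ and a trajectory, and let $\sigma$ be its first recurrent time. If $s\ge t$, then $z_t^{(s)}=z_t$. If $s\le t-2n$ and $s\ge\sigma$, its load is at most $\lambda+O(1/n)$. If $s\le t-2n$ and $s<\sigma-q'$, it is zero. At most $2n+q'$ values of $s$ remain, each with load $O(1)$. The average of the $N$ superflows consequently gives
$$U_\infty\le\lambda+O(1/n)+O(n/N)\le U_K+O(1/\log K).$$

Since $U_K\ge1$, this proves (6), after enlarging $C$ to cover small $K$. If $b>0$, apply the last display to $(\theta,\phi)$ and (6) to $(\phi,\theta)$. Equation (3) then gives (7).

All constants above are explicit in the weights, periods, stationary laws, absorption probabilities and geometric tail bounds. For rational weights, the stationary laws and absorption probabilities solve rational linear systems. The tail bounds are found by powering each decaying matrix until its norm is below one. Hence $C$ is computable. □

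## C Proof of Theorem 3

### C.1 Late windows carry unit mass

**Lemma 7.** *Let $T$ be primitive and let $Z_t$ be a bounded martingale with mean one. Fix $k$, and let $I_t$ be uniformly bounded functions of $Y_{t-k:t}$. Then $\mathbb E[I_t(Z_t-1)]\to0$.*

*Proof.* Put $s=\lfloor t/2\rfloor$. Martingale convergence gives $\mathbb E|Z_t-Z_s|\to0$. Primitivity gives $\mathbb E[I_t\mid\mathcal F_s]-\mathbb EI_t\to0$ uniformly. Since $\mathbb EZ_s=1$, also $\mathbb E[I_t(Z_s-1)]\to0$. □

### C.2 The student

Let $a<a'$ be the two smallest values of $b$, and let $D=\{y:b(y)=a\}$. Put
$$R=T^\ell>0,\qquad p_y=\sum_{y'\in D}R_{yy'},\qquad p=\max_yp_y<1.$$
Let $\beta\in(0,p]$ be the Perron root of $R_{DD}$. Choose a right eigenvector $0<\psi\le\mathbf 1$ and a left probability eigenvector $\xi$. Fix any $0<\eta\le1/2$ with $(1+\eta)a<a'$, and set
$$\zeta=(1-p)^2/3,\qquad \kappa=\max b/(1-\eta),\qquad \lambda_*=\kappa/a.$$
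On three states $g=-1,0,+1$, define
$$\hat S=\begin{pmatrix}0&1-\zeta&\zeta\\0&1-\zeta&\zeta\\ \beta&1-\beta-\zeta&\zeta\end{pmatrix},\qquad \hat\mu=(2\zeta,\,1-3\zeta,\,\zeta).$$

A student channel consists of $g$ and a clock modulo $\ell$. The clock starts at zero, with $g\sim\hat\mu$, and advances at each step. The state $g$ moves by $\hat S$ when the clock returns to zero and is otherwise unchanged. The edge coefficient is $\kappa(1+\eta g)$ at clock value $\ell-1$, and $\max b$ elsewhere.

All student coefficients are at least $\max b$. Thus $F_K^\theta\ge F_K^\phi$ and $\rho_K=U_K-1$. Write $t_k=k\ell+\ell-1$ and $\hat Y_k=Y_{t_k}$. The sampled chain $\hat Y$ has transition matrix $R$.

### C.3 Infinite flows have load at least $\lambda_*$

Take an infinite flow of finite load $\lambda$. At time $t_k$ it is supported on clock value $\ell-1$, and we identify it with a row $x_k=(x_k^-,x_k^0,x_k^+)$. Equations (4) and (5) give
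$$\mathbb E[x^-_{k+1}\mid\mathcal F_{t_k}]=\beta x_k^+,\qquad Z_{t_k}+\eta(x_k^+-x_k^-)\le\lambda/\lambda_*\ \text{ on }\{\hat Y_k\in D\}.\tag{15}$$

Fix $n,j\ge1$, and let $\nu_j$ be the law of $\hat Y_j$. Its entries are at least the smallest entry of $R$. For $0\le k\le n$, define
$$I_k=\beta^{-k}\,\frac{\xi(\hat Y_j)}{\nu_j(\hat Y_j)}\,\mathbf 1\{\hat Y_j,\dots,\hat Y_{j+k}\in D\},\qquad r_k=\mathbb E[I_kx^+_{j+k}].$$
The eigenvector equation gives $\mathbb EI_k=1$, so $0\le r_k\le\lambda$. Since $I_k\le I_{k-1}/\beta$, the first part of (15) gives $\mathbb E[I_kx^-_{j+k}]\le r_{k-1}$.

Multiply the second part by $I_k$, take expectations, and average over $1\le k\le n$. The terms $r_k-r_{k-1}$ telescope, leaving
$$\frac{\lambda}{\lambda_*}\ge\frac1n\sum_{k=1}^n\mathbb E[I_kZ_{t_{j+k}}]-\frac{\eta\lambda}{n}.$$
Let $j\to\infty$ using Lemma 7, and then let $n\to\infty$. This proves $U_\infty\ge\lambda_*$.

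### C.4 Finite flows save $\Omega(1/\log K)$

**Spending the stock.** Fix $n\ge1$ and put $s_i=\beta\zeta(1-i/n)_+$. Define the run length by $L_0=0$ and $L_k=(L_{k-1}+1)\mathbf 1\{\hat Y_k\in D\}$. For $i\ge1$ and $y\in D$, consider the probability row
$$x(i,y)=\big(s_{i-1}\psi_y,\ 1-(s_{i-1}+s_i)\psi_y,\ s_i\psi_y\big).$$
Set $x_0=\hat\mu$. If $\hat Y_{k+1}\in D$, set $x_{k+1}=x(L_k+1,\hat Y_{k+1})$. Otherwise, writing $y=\hat Y_k$, set
$$x_{k+1}=\frac1{1-p_y}\Big(x_k\hat S-\sum_{y'\in D}R_{yy'}\,x(L_k+1,y')\Big).\tag{16}$$
Each row sums to one, and $\mathbb E[x_{k+1}\mid\mathcal F_{t_k}]=x_k\hat S$.

We check inductively that $x_k\ge0$, that $x_k^+\le\zeta/(1-p)$, and that $x_k^+\ge\zeta$ when $L_k=0$. Only (16) needs attention. We have $x_k\hat S=(\beta x_k^+,\,1-\zeta-\beta x_k^+,\,\zeta)$, and the subtracted row obeys three bounds.

- Its first coordinate equals $\beta s_{L_k}\psi_y=\beta x_k^+$ if $L_k\ge1$. It is at most $\beta\zeta\le\beta x_k^+$ if $L_k=0$.
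- Its second coordinate is at most $p\le1-\zeta-\beta x_k^+$, because both $\zeta$ and $x_k^+$ are at most $(1-p)/3$.
- Its third coordinate lies in $[0,p_y\zeta]$. Hence $\zeta\le x_{k+1}^+\le\zeta/(1-p)$.

This completes the induction. For $k\ell\le t\le t_k$, place $\mathbb E[x_k\mid\mathcal F_t]$ on clock value $t-k\ell$. The result is an infinite flow $z$ of mass one.

**Its load.** Away from the times $t_k$, the load is at most $(1-\eta)\lambda_*$. At $t_0$ it is at most $(1-\eta\zeta)\lambda_*$. At $t_k$ with $\hat Y_k\notin D$, it is at most $\kappa(1+\eta)/a'<\lambda_*$. When $1\le L_k\le n$, it equals $\lambda_*(1-\eta\beta\zeta\psi_{\hat Y_k}/n)$.

There is therefore a constant $c_0\in(0,1)$, independent of $n$, such that the load is at most $\lambda_*(1-\delta)$ with $\delta=c_0/n$. The only exceptions are times $t_k$ with $L_k>n$, where it equals $\lambda_*$.

**Avoiding long runs.** Choose $n=\lceil\log(2K)/\log(1/p)\rceil$. Let $E$ be the event that no exception occurs before time $K$. A union bound gives $\Pr(E)\ge1-Kp^n\ge1/2$. The length-$K$ flow
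$$z'_t=\mu S^t\Pr(E\mid\mathcal F_t)/\Pr(E)$$
has load at most $3\lambda_*$ and vanishes at every exception. Thus $(1-\delta/4)z+(\delta/4)z'$ has load at most $\lambda_*(1-\delta/4)$ at all times $t<K$.

By Theorem 1, $U_K\le\lambda_*-\Omega(1/\log K)$. Together with C.3, this gives $U_\infty=\lambda_*$ and proves (8). As $\eta\to0$, all student coefficients tend to $\max b$. □

## D Proof of Theorem 4

**A binary automaton with reset.** Put $Q_0=\mathbf 1\iota$. Add to the automaton state $s$ a counter $i\in\{0,\dots,k\}$, initially zero. Bit 0 replaces $i$ by $\min(i+1,k)$. Bit 1 moves $s$ by $Q_i$ and sets $i=0$.

After any bit string, the law of $s$ is $\iota Q_w$ for some word $w$. Conversely, for $w=i_1\cdots i_m$, the string
$$11\,0^{i_1}1\cdots0^{i_m}1\tag{17}$$
produces the law $\iota Q_w$ from every starting state.

**The student.** Put $a=\min b$ and $\chi(y)=\mathbf 1\{b(y)>a\}$. Choose $\ell$ with $T^\ell>0$. A student channel consists of a reference channel $X'$, a state $(s,i)$, and a clock modulo $\ell$. The component $X'$ evolves with law $(\nu,T)$. At times $t=\ell,2\ell,\dots$, the automaton reads $\chi(X'_t)$, using independent randomness. The edge coefficient is
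$$c=(1+\epsilon)a+c',\qquad c'=(b(X')-a)(1+f_s).$$
With coefficients $b(X')$, recursion (2) would reproduce the reference exactly. Since $c\ge b(X')$, monotonicity gives $F_K^\theta\ge F_K^\phi$. Hence $\rho_\infty=U_\infty-1$.

**The truthful flow.** Let $z_t(y)$ be the law of the student's channel at time $t$, given $X'_{0:t}=y$. This is a flow of mass one, and
$$z_tc\le(1+\epsilon)a+(b_t-a)(1+\operatorname{val}\mathcal A).$$
If $\operatorname{val}\mathcal A\le\epsilon$, it gives $\rho_\infty\le\epsilon$. If $a=0$, it gives $\rho_\infty\le\operatorname{val}\mathcal A$.

**Every flow becomes truthful.** Take an infinite flow with load at most $\lambda<\infty$, and assume that $a=0$ or $\lambda=1+\epsilon$. Both remaining claims follow if we show $\lambda\ge1+\operatorname{val}\mathcal A$. In either case $(1+\epsilon)a=\lambda a$, so (5) gives
$$z_tc'\le\lambda(b_t-a)+\lambda a(1-Z_t).\tag{18}$$

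Write $\chi_t=\chi(Y_t)$. For $\alpha\in\{0,1\}$, let $\Delta_\alpha$ be the diagonal projection onto student channels with $\chi(X')=\alpha$. Multiply (18) by $1-\chi_t$ and apply Lemma 7. Since $c'$ is positive on the channels kept by $\Delta_1$,
$$\mathbb E[(1-\chi_t)z_t\Delta_1\mathbf 1]\to0.$$
Also $\mathbb E[z_t\Delta_1\mathbf 1]=\mu S^t\Delta_1\mathbf 1=\mathbb E\chi_t$. A second use of Lemma 7 gives
$$\mathbb E[\chi_tz_t\Delta_0\mathbf 1]=\mathbb E[\chi_t(Z_t-1)]+\mathbb E[(1-\chi_t)z_t\Delta_1\mathbf 1]\to0.$$
Both kinds of mismatch vanish. For each $\alpha$, therefore,
$$\mathbb E\big\|\mathbf 1\{\chi_t=\alpha\}z_t-z_t\Delta_\alpha\big\|_1\to0.\tag{19}$$

**Reading a word.** Fix $w$, and write its encoding (17) as $\alpha_1\cdots\alpha_n$. Let $j\to\infty$ through multiples of $\ell$, and put $t=j+n\ell$. Let $I$ indicate that $\chi_{j+i\ell}=\alpha_i$ for all $1\le i\le n$. Applying (19) and (4) at each of these $n$ times gives
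$$\mathbb E[Iz_t]=\mu S^j(S^\ell\Delta_{\alpha_1})\cdots(S^\ell\Delta_{\alpha_n})+o(1).$$
The main term is the student's channel distribution restricted to the event that it has just read (17). Given any path of $X'$ in this event, the mean of $f_s$ is $\iota Q_wf$. Since $X'$ and $Y$ have the same law,
$$\mathbb E[Iz_tc']=(1+\iota Q_wf)\,\mathbb E[I(b_t-a)]+o(1).$$

By (18) and Lemma 7, the left side is at most $\lambda\,\mathbb E[I(b_t-a)]+o(1)$. This expectation is bounded away from zero, because $T^\ell>0$ and $\alpha_n=1$. Hence $\lambda\ge1+\iota Q_wf$ for every $w$. □

## E Proof of Corollary 5

**Constant coefficients.** Rescaling edge weights reduces to $b=\mathbf 1$, for which the reference is BF. Then $U_K=\max\{1,\max_{t<K}\mu S^tc\}$. The sequence $\mu S^tc$ is periodic up to a geometrically decaying term, so $U_K$ converges geometrically.

For a BF reference, Anonymous (2026, Proposition 16) proves that the smallest output-to-target ratio is $\mu l_K$, where $l_0=\mathbf 1$ and $l_t=\min(Sl_{t-1},c)$. The vectors $l_t$ decrease to a limit. A coordinate with limit $c_i$ equals $c_i$ for all $t\ge1$. Every other coordinate eventually follows the linear branch of the minimum. The iteration is thus eventually a fixed affine map, and a convergent orbit of an affine map converges geometrically. Equation (3) proves part 1.

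**Positive unequal coefficients.** Part 2 combines Theorems 1–4 with the gap theorem.

**A zero coefficient.** The first claim of part 3 follows from $\rho_\infty=\operatorname{val}\mathcal A$. Suppose a computable rule $H$ admitted no student with $\rho_{H(\theta)}\le\epsilon$ and $\rho_\infty>1-\epsilon$. Theorem 1 lets us test $\rho_{H(\theta)}\le\epsilon$ by rational linear programming. This test would distinguish the two cases of the gap theorem, a contradiction. □
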